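# Confidence Sets as Small as the Best Ball, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence set should capture a prescribed share of a distribution's mass in as little volume as possible. For an arbitrary distribution on $\mathbb R^d$, a natural benchmark is the smallest Euclidean ball whose mass exceeds the target by a slack $\gamma$. This benchmark is easy to match statistically, but the best known polynomial-time algorithm loses a factor of $\exp(\tilde O(\sqrt d))$ in volume. We show that no loss is necessary. We first give a deterministic algorithm, running in time $\mathrm{poly}(d,1/\gamma)$, that returns an ellipsoid within a factor $\exp(O(1/\gamma))$ of the benchmark in every dimension. Building on it, we obtain for each fixed $\gamma$ a polynomial-time algorithm whose output is no larger than the benchmark ball. A statistical query lower bound indicates that the slack must be paid for either in the volume or in the exponent of the running time.

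## 1 INTRODUCTION

Uncertainty quantification, anomaly detection and conformal prediction all call for a small region that contains most future observations. Coverage alone is easy to obtain, since any nested family of sets can be calibrated on held-out data (Vovk et al., 2005). The difficulty lies in making the region small. Without assumptions on the distribution, the standard goal is to compete with the smallest member of a reference class (Polonik, 1997; Scott and Nowak, 2006).

In high dimensions, this goal is computationally demanding even for Euclidean balls. Volume is very sensitive to the radius: a constant-factor guarantee corresponds to a relative error of $O(1/d)$. Gao et al. (2025b) prove a hardness result at factor $\exp(d^{1-o(1)})$ for algorithms that must output a ball. By allowing an ellipsoid as output, they achieve the factor $\exp(\tilde O(\sqrt d))$, which is to our knowledge the best available. This leaves a basic question open:

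***Q1:** Must the volume lost by an efficient algorithm grow with the dimension?*

These guarantees allow a small slack in coverage, as any method based on samples must. With that slack and unlimited computation, one loses no volume at all. We therefore also ask:

***Q2:** Can an efficient algorithm match the volume of the best ball, and at what cost?*

We answer both questions. With $\gamma$ denoting the slack, our contributions are as follows.

- We give a deterministic $\mathrm{poly}(d,1/\gamma)$-time algorithm that outputs one ellipsoid with volume ratio $\exp(O(1/\gamma))$ (Theorem 4.2). Dimension-free guarantees for unions of balls and for conformal prediction follow.
- We give an algorithm with volume ratio $1$ that runs in time $(d+1)^{O(\gamma^{-5})}$ (Theorem 5.1).
- We show that statistical query algorithms of complexity $\mathrm{poly}(d,1/\gamma)$ must have ratio at least $\exp(\gamma^{-\Omega(1)})$ (Theorem 6.1).

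## 2 MINIMUM-VOLUME CONFIDENCE SETS

**The learning problem.** Let $\mathcal D$ be any distribution on $\mathbb R^d$, and let $\mathrm{OPT}(\delta)$ be the infimum of $\mathrm{vol}(B)$ over closed Euclidean balls with $\mathcal D(B)\ge\delta$. The learner receives i.i.d. samples $x_1,\dots,x_n$, a target $\delta\in(0,1)$ and a slack $\gamma\in(0,1-\delta]$. A set $S$ has *volume ratio* $\Gamma$ if

$$\mathcal D(S)\ge\delta\qquad\text{and}\qquad \mathrm{vol}(S)\le\Gamma\cdot\mathrm{OPT}(\delta+\gamma).$$

We write $\hat{\mathcal D}$ for the empirical distribution. Single points count as balls and as ellipsoids.

**Conventions.** Running times count operations on real numbers. Section 5 also uses the standard fact that a bounded semidefinite program can be solved to a prescribed additive accuracy in polynomial time.

For a class of VC dimension $D$, a sample of size $O((D+\log(1/\beta))/\eta^2)$ ensures $|\hat{\mathcal D}(S)-\mathcal D(S)|\le\eta$ for all $S$ in the class, with probability $1-\beta$. Sets defined by a fixed Boolean combination of $M$ polynomial inequalities of degree at most $\ell$ have VC dimension $O(M\log(2M)(d+1)^\ell)$. See Anthony and Bartlett (1999) for both facts.

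## 3 RELATED WORK

**Volume guarantees.** The statistical theory of minimum-volume sets rests on empirical minimization over the reference class (Polonik, 1997; Scott and Nowak, 2006). On the line, efficient conformal methods compete with unions of intervals (Gao et al., 2025a), and Srinivas (2025) studies intervals in the online setting. For balls in $\mathbb R^d$, coresets (Bădoiu et al., 2002) give ratio $\exp(\tilde O(d/\log d))$.

The closest work is that of Gao et al. (2025b), whose formulation we adopt. For fixed coverage and slack, they obtain ratio $\exp(\tilde O(\sqrt d))$, with extensions to unions of balls and to conformal prediction. The idea of stretching a ball along directions of high variance is theirs. We choose these directions from a reweighted sample and choose them afresh at each of a sequence of scales, which brings their effective number down to $O(1/\gamma)$.

**Techniques.** Keeping a short list of candidate centers is standard in list-decodable estimation (Charikar et al., 2017). In particular, Diakonikolas et al. (2021) form candidates by projecting individual samples onto a small high-variance subspace. Those results assume that the inliers have bounded covariance, whereas points in a ball can place all their variance in one direction. Our use of a bounded objective at decreasing scales is a form of graduated non-convexity (Blake and Zisserman, 1987).

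Section 5 uses polynomial fitting followed by thresholding (Kalai et al., 2008), with a sign approximation in the style of Diakonikolas et al. (2010). Section 6 adapts the hidden-direction and moment-matching constructions of Diakonikolas et al. (2017, 2018).

## 4 A DIMENSION-FREE GUARANTEE

Fix points $x_1,\dots,x_n$ and a parameter $\eta\in(0,1/4]$, and set

$$m:=10100/\eta .$$

Suppose for now that we know the radius of the target ball and one point $x_0$ inside it. Rescale so that the radius is $\sqrt d$, and let $v$ be the volume of a ball of that radius. In these units, adding $a$ to the squared radius multiplies the volume by at most $e^{a/2}$. Appendix B contains the proofs for this section.

### 4.1 Stationarity at One Scale

The algorithm keeps a scale $K$, a list $\mathcal L$ of candidate centers, and a symmetric matrix $0\preceq Q\preceq I$ that annihilates all differences of points in $\mathcal L$. We always write $P:=I-Q$. This matrix acts as a soft projection onto the directions that we will stretch. For $\mu\in\mathcal L$, define

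$$g_i:=d-(x_i-\mu)^\top Q(x_i-\mu),\qquad z_i:=x_i-Q(x_i-\mu),$$

$$H:=\frac1n\sum_{i=1}^n\frac{K}{K^2+g_i^2}\,Q(x_i-\mu)(x_i-\mu)^\top Q .$$

None of these depends on which $\mu\in\mathcal L$ is used. The number $g_i$ is the squared radius that $x_i$ has to spare once the stretched directions are discounted. The point $z_i$ is the estimate of the center supplied by $x_i$.

> **Algorithm 1: Center descent**
>
> Initialize $K=d/100$ and $\mathcal L=\{x_0\}$. While $\mathcal L\neq\emptyset$, perform the following round.
>
> 1. Set $Q$ to the orthogonal projection onto $\mathrm{span}\{\mu-\mu':\mu,\mu'\in\mathcal L\}^\perp$.
> 2. While some unit vector $u$ has $u^\top Hu>\eta/1600$, replace $Q$ by $Q-\frac{K}{4d}Quu^\top Q$ and recompute $g_i$, $z_i$ and $H$.
> 3. Record $(\mu,Q)$ for every $\mu\in\mathcal L$. If $K\le20m$, stop.
> 4. Call $z_i$ *dense* if at least $\eta n$ indices $j$ have $\|z_j-z_i\|\le2\sqrt{2K}$. Replace $\mathcal L$ by a maximal set of dense points with pairwise distances greater than $4\sqrt{2K}$. Then halve $K$.

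Each record defines a nested family of ellipsoids,

$$E_{\mu,Q}(a):=\Big\{x:(x-\mu)^\top\Big(Q+\frac{P}{408}\Big)(x-\mu)\le d+a\Big\}.$$

Step 2 performs ascent on $\frac1n\sum_i\arctan(g_i/K)$. This objective is not concave, but we need only an approximate stationary point. Its bounded range limits the amount of stretching, however spread out the data are.

**Lemma 4.1 (Cost of stationarity).** *In every round, $|\mathcal L|\le1/\eta$ and Step 2 ends after $O(d/\eta)$ updates. Every record satisfies $0\preceq Q\preceq I$, $\operatorname{tr}P\le m$, and*

$$\mathrm{vol}(E_{\mu,Q}(a))\le e^{a/2+4m}\,v\qquad\text{for all }a\in\mathbb R.$$

Stationarity has a consequence for all nearby balls at once.

**Lemma 4.2 (Error bound at a stationary point).** *Consider a round after Step 2. Let $B$ have radius $\sqrt d$ and center $c$, and suppose $\|c-\mu\|^2\le100K$ for some $\mu\in\mathcal L$. Write $G_i:=\max\{g_i,K\}$. All but at most $\eta n$ of the sample points in $B$ satisfy all of the following:*

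1. *$g_i\ge-K$;*
2. *$\|z_i-c\|^2\le2G_i$;*
3. *$(x_i-\mu)^\top P(x_i-\mu)\le204G_i$, and hence $x_i\in E_{\mu,Q}(G_i/2-g_i)$;*
4. *$\|x_i-c\|^2-d\ge-2G_i$.*

### 4.2 Descending Through the Scales

Lemma 4.2 shows that almost every point of $B$ is useful in one of two ways. If $g_i\le K$, then $z_i$ estimates $c$ with squared error $2K$, compared with the current bound of $100K$. If $g_i>K$, then $x_i\in E_{\mu,Q}(-K/2)$, which is much smaller than $B$ when $K$ is large. Thus each round either improves the center or covers nearly all the points of $B$ with very little volume.

**Lemma 4.3 (Outcome of the descent).** *Let $B\ni x_0$ have radius $\sqrt d$ and center $c$. Some record $(\mu,Q)$ satisfies one of the following, where $F:=E_{\mu,Q}(-10m)$.*

*(a) All but at most $2\eta n$ of the sample points in $B$ lie in $F$.*

*(b) We have $\|c-\mu\|^2\le\min\{d,2000m\}$. Moreover, all but at most $\eta n$ of the sample points in $B$ either lie in $F$ or satisfy*

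$$x_i\in E_{\mu,Q}(30m),\qquad\big|\|x_i-\mu\|^2-d\big|\le5000m,\qquad-40m\le\|x_i-c\|^2-d\le0 .$$

To remove the assumption that the radius and $x_0$ are known, we run Algorithm 1 once for each ordered pair $x_i\ne x_j$ and each integer $0\le l\le\lceil2d/\eta\rceil$, with

$$x_0=x_i,\qquad r=\|x_i-x_j\|\Big(1+\frac{\eta}{2d}\Big)^{-l}.\tag{4.1}$$

Each run rescales the radius $r$ to $\sqrt d$, and its sets are then mapped back to the original coordinates.

**Theorem 4.1 (One list for all balls).** *Given any $n$ points in $\mathbb R^d$, a deterministic algorithm computes a list of ellipsoids in time $\mathrm{poly}(n,d,1/\eta)$ with the following property. For every ball $B$, some listed ellipsoid has volume at most $e^{20m}\mathrm{vol}(B)$ and contains all but at most $2\eta n$ of the points in $B$.*

### 4.3 From Samples to Distributions

Choosing the smallest listed ellipsoid with enough empirical mass answers Q1.

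**Theorem 4.2 (Dimension-free volume ratio).** *There is a deterministic algorithm that uses $n=O((d^2+\log(1/\beta))/\gamma^2)$ samples and $\mathrm{poly}(n)$ time. For every $\mathcal D$, with probability at least $1-\beta$, it returns an ellipsoid with volume ratio $\exp(O(1/\gamma))$.*

The ratio depends on neither $d$ nor $\delta$. The output is also fairly round: unless it is a single point, its axes differ in length by a factor of at most $\sqrt{408}<21$.

**Corollary 4.1 (Unions of balls).** *In time $\mathrm{poly}(d,k,1/\gamma,\log(1/\beta))$, one can find a union $S$ of at most $\lceil k\ln(4/\gamma)\rceil$ ellipsoids for which the following holds with probability at least $1-\beta$. We have $\mathcal D(S)\ge\delta$, and $\mathrm{vol}(S)\le\exp(O(k/\gamma))\,\mathrm{vol}(U)$ for every union $U$ of $k$ balls with $\mathcal D(U)\ge\delta+\gamma$.*

**Corollary 4.2 (Conformal prediction).** *There is a polynomial-time predictor, using $O((d^2+\log(1/\beta))/\gamma^2)$ observations, whose ellipsoid contains the next observation with probability at least $\delta$ whenever the observations are exchangeable. If they are i.i.d., its volume is at most $\exp(O(1/\gamma))\,\mathrm{OPT}(\delta+\gamma)$ with probability at least $1-\beta$.*

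## 5 REMOVING THE VOLUME LOSS

In case (a) of Lemma 4.3, the set $F$ is already smaller than the target ball. In case (b), the points that remain to be covered lie in the shell

$$\Omega:=\big\{x:\big|\|x-\mu\|^2-d\big|\le5000m\big\},\qquad\mathrm{vol}(\Omega)\le e^{2500m}v .$$

Because $c$ is close to $\mu$, the function $\|x-c\|^2-d$ has dimension-free tails on this shell. The indicator of the ball can therefore be replaced by a polynomial whose degree does not depend on $d$. Appendix C contains the proofs for this section.

**Lemma 5.1 (Polynomial surrogate for a nearby ball).** *Let $\eta\le1/10$. There is an integer $\ell=O(\eta^{-5})$ and a univariate polynomial $h$ of degree at most $\ell$ such that $h\ge1$ on $[-40m,0]$ and, whenever $\|c-\mu\|^2\le\min\{d,2000m\}$,*

$$\int_\Omega h\big(\|x-c\|^2-d\big)^2\,dx\le(1+\eta)v .$$

We can find a polynomial that performs as well without knowing $c$. For a record $(\mu,Q)$ and a nonnegative polynomial $p$, let $f_p$ equal $1$ on $F$, $\min\{1,p\}$ on $\Omega\setminus F$, and $0$ elsewhere. Consider the program

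$$\max_p\ \frac1n\sum_{i=1}^nf_p(x_i)\quad\text{subject to}\quad p\text{ is a sum of squares},\quad\deg p\le4\ell,\quad\int_\Omega p\le(1-3\eta)v .\tag{5.1}$$

This is a semidefinite program. Its solution is a fractional set, which we round separately on thin sub-shells.

> **Algorithm 2: Matching the best ball**
>
> Set $\eta=\gamma/10$, $N=\lceil\eta^{-1}\ln(4/\beta)\rceil$ and $M=\lceil e^{5000m}\eta^{-2}\ln(4N/\beta)\rceil$.
>
> 1. If a single point has empirical mass at least $\delta+\eta$, return it.
> 2. For every record of every run in (4.1), find a feasible solution of (5.1) within $\eta$ of optimal. Among solutions of value at least $\delta+2\eta$, keep one with the smallest radius $r$.
> 3. Split its shell into concentric shells $\Omega_1,\dots,\Omega_M$ of equal volume. Draw independent uniform $\theta_1,\dots,\theta_M\in(0,1]$ and form
> $$S=F\cup\bigcup_{j=1}^M\{x\in\Omega_j:p(x)\ge\theta_j\}.$$
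> 4. Make $N$ independent draws of $S$ and return the one with the largest empirical mass.

**Theorem 5.1 (Volume ratio one).** *Algorithm 2 can be run with $(d+1)^{O(\gamma^{-5})}\,\mathrm{polylog}(2/\beta)$ samples and time so that, for every $\mathcal D$, with probability at least $1-\beta$,*

$$\mathcal D(S)\ge\delta\qquad\text{and}\qquad\mathrm{vol}(S)\le\mathrm{OPT}(\delta+\gamma).$$

*Membership in $S$ can be tested within the same time bound.*

## 6 THE DEPENDENCE ON THE SLACK

Theorem 4.2 pays for small $\gamma$ in volume, while Theorem 5.1 pays in the exponent of $d$. We now show that a broad class of algorithms must pay in one of these ways. A *statistical query* (SQ) algorithm with tolerance $\tau$ accesses $\mathcal D$ only by choosing functions $\psi:\mathbb R^d\to[-1,1]$ and receiving $\mathbb E_{\mathcal D}\psi$ up to an adversarial error of $\tau$ (Kearns, 1998).

**Theorem 6.1 (SQ lower bound).** *For every integer $t\ge1$, there are $c_t,\gamma_t>0$ with the following property. Fix $\delta=\gamma\le\gamma_t$, and let $d$ be sufficiently large. Suppose an SQ algorithm makes $q\ge1$ queries of tolerance $\tau$ and, for every $\mathcal D$, achieves volume ratio $\exp(c_t\gamma^{-2/t})$ with probability at least $2/3$. Then $q/\tau^2=\Omega_{t,\gamma}(d^{(t+1)/2})$.*

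In particular, suppose $q/\tau^2\le C(\gamma)d^{\,C'}$ with $C'$ independent of $\gamma$. Taking $t>2C'$ shows that the ratio must be at least $\exp(\gamma^{-\Omega(1)})$ as $\gamma\to0$. The proof, given in Appendix D, places no restriction on the shape of the output.

## 7 DISCUSSION

Our results give the following answers to the opening questions.

***A1:** The loss need not depend on the dimension. One ellipsoid, computed in time $\mathrm{poly}(d,1/\gamma)$, has volume ratio $\exp(O(1/\gamma))$.*

***A2:** For each fixed slack, the best ball can be matched in polynomial time. For SQ algorithms, the degree of that polynomial must grow as the slack shrinks.*

The guarantees are asymptotic, and our unoptimized constants are far too large for practical use. The correct powers of $1/\gamma$ remain open. Theorem 6.1 is a bound for the SQ model only, and our algorithms, which inspect individual samples, are not stated in that model. It would also be interesting to obtain efficient dimension-free guarantees when the points arrive in adversarial order.

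## A Appendix Overview

Appendix B proves the dimension-free guarantees, Appendix C proves the guarantee with ratio one, and Appendix D proves the lower bound. Sample points are always counted with multiplicity.

## B Dimension-free results

### Proof of Lemma 4.1

In Step 4, the balls of radius $2\sqrt{2K}$ around the selected points are disjoint, and each contains at least $\eta n$ of the $z_j$. Hence $|\mathcal L|\le1/\eta$ in every round, and $\operatorname{tr}P\le1/\eta$ after Step 1.

Write $\kappa=K/(4d)\le1/4$ and $\lambda=\eta/1600$. If $0\preceq Q\preceq I$ and $\|u\|=1$, then $Quu^\top Q\preceq Q^2\preceq Q$. An update therefore preserves $0\preceq Q\preceq I$. It also preserves $Q(\mu-\mu')=0$ for $\mu,\mu'\in\mathcal L$, and it increases $\operatorname{tr}P$ by $\kappa\|Qu\|^2\le\kappa$.

Let $y_i=x_i-\mu$. The update increases $g_i$ by

$$\Delta_i=\kappa(y_i^\top Qu)^2\le\kappa\,y_i^\top Qy_i=\kappa(d-g_i)\le\frac{K+|g_i|}4\le\frac{\sqrt2}{4}\sqrt{K^2+g_i^2}.$$

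For $g\in[g_i,g_i+\Delta_i]$, the triangle inequality gives

$$K^2+g^2\le(1+\sqrt2/4)^2(K^2+g_i^2)\le2(K^2+g_i^2).$$

The derivative of $\arctan(g/K)$ is $K/(K^2+g^2)$. Thus $\frac1n\sum_i\arctan(g_i/K)$ increases by at least

$$\frac1{2n}\sum_i\frac{K\Delta_i}{K^2+g_i^2}=\frac\kappa2\,u^\top Hu>\frac{\kappa\lambda}2 .$$

This average lies in $(-\pi/2,\pi/2)$, so there are at most $2\pi/(\kappa\lambda)$ updates. Every round has $K\ge\min\{d/100,10m\}$, which makes this number $O(d/\eta)$. At termination,

$$\operatorname{tr}P\le\frac1\eta+\frac{2\pi}\lambda=\frac{1+3200\pi}{\eta}\le m .$$

Finally, concavity of the logarithm gives $1-p+p/408\ge408^{-p}$ for $p\in[0,1]$. Applying this to the eigenvalues of $P$ yields $\det(Q+P/408)\ge408^{-m}\ge e^{-8m}$. For $a\ge-d$,

$$\mathrm{vol}(E_{\mu,Q}(a))=(1+a/d)^{d/2}\det(Q+P/408)^{-1/2}\,v\le e^{a/2+4m}v .$$

For $a<-d$, the set is empty. ∎

### Proof of Lemma 4.2

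Let $b=c-\mu$ and $y_i=x_i-\mu$. Call $i$ *good* if

$$4\,|y_i^\top Qb|\le K+|g_i| .\tag{B.1}$$

An index that is not good has $K(y_i^\top Qb)^2/(K^2+g_i^2)>K/16$. The average of this quantity over all indices is $b^\top Hb$, and the stopping rule gives

$$b^\top Hb\le\frac{\eta}{1600}\cdot100K=\frac{\eta K}{16}.$$

Hence at most $\eta n$ indices are not good.

Fix a good $i$ with $x_i\in B$, and define

$$J_i:=(y_i-b)^\top P(y_i-b)+b^\top Qb\ge0 .$$

Expanding $\|y_i-b\|^2$ with $I=P+Q$ gives the identity

$$\|x_i-c\|^2-d=J_i-g_i-2y_i^\top Qb .\tag{B.2}$$

The left side is nonpositive, so (B.1) implies

$$0\le J_i\le g_i+\frac{K+|g_i|}2 .$$

If $g_i<0$, the right side equals $(g_i+K)/2$, which proves item 1. Consequently $|g_i|\le G_i$ and $J_i\le2G_i$.

For item 2, note that $z_i-c=P(y_i-b)+Q(-b)$. In an eigenbasis of $P$, each coordinate of this vector is a convex combination of the corresponding coordinates of $y_i-b$ and $-b$. Convexity of the square gives $\|z_i-c\|^2\le J_i\le2G_i$.

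For item 3,

$$y_i^\top Py_i\le2(y_i-b)^\top P(y_i-b)+2b^\top Pb\le2J_i+200K\le204G_i .$$

Therefore $y_i^\top(Q+P/408)y_i\le d-g_i+G_i/2$.

For item 4, combine (B.1), (B.2) and $J_i\ge0$ to obtain

$$\|x_i-c\|^2-d\ge-g_i-\frac{K+|g_i|}2\ge-2G_i .\qquad∎$$

### Proof of Lemma 4.3

Call a round *accurate* if some $\mu\in\mathcal L$ has $\|c-\mu\|^2\le100K$. The first round is accurate because $x_0\in B$. Consider the last accurate round, with such a $\mu$. Let $\mathcal I$ index the sample points of $B$ that satisfy the four conclusions of Lemma 4.2.

**Case $K>20m$.** Suppose that at least $\eta n$ indices in $\mathcal I$ have $g_i\le K$. Their points $z_i$ lie within $\sqrt{2K}$ of $c$, so each of them is dense. By maximality, the next list contains a point within $4\sqrt{2K}$ of one of them. Its squared distance from $c$ is at most $(5\sqrt{2K})^2=100(K/2)$. The next round then exists and is accurate, a contradiction.

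Thus fewer than $\eta n$ indices in $\mathcal I$ have $g_i\le K$. All others have $G_i=g_i>20m$, so item 3 places their points in $F$. This proves (a).

**Case $K\le20m$.** Since $K\le d/100$ in every round, $\|c-\mu\|^2\le\min\{d,2000m\}$. Let $i\in\mathcal I$. If $g_i\ge20m$, then $x_i\in F$ as before. Otherwise, $|g_i|\le G_i\le20m$. Item 3 then gives $x_i\in E_{\mu,Q}(30m)$ and

$$\big|\|x_i-\mu\|^2-d\big|=\big|(x_i-\mu)^\top P(x_i-\mu)-g_i\big|\le205G_i\le5000m .$$

Item 4 and $x_i\in B$ give the remaining inequalities in (b). ∎

### Proof of Theorem 4.1

The list consists of all singletons $\{x_i\}$ and the ellipsoids $E_{\mu,Q}(30m)$ from all records of all runs in (4.1). There are $O(n^2d/\eta)$ runs, each with $O(\log(2d))$ rounds. Symmetric Gaussian elimination either certifies $H\preceq(\eta/1600)I$ or finds a violating vector. By Lemma 4.1, the total time is polynomial.

Let $T$ be the sample points in $B$. If $T$ has at most one distinct point, a singleton suffices. Otherwise, let $x_i,x_j$ realize the diameter of $T$. The smallest ball enclosing $T$ has radius $\rho\in[\|x_i-x_j\|/2,\|x_i-x_j\|]$, and $\rho$ is at most the radius of $B$.

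Since $(1+\eta/(2d))^{\lceil2d/\eta\rceil}\ge2$, some $r$ in (4.1) satisfies $\rho\le r\le(1+\eta/(2d))\rho$. Enlarging the enclosing ball to radius $r$ gives a ball $B'$ with

$$x_0\in T\subseteq B',\qquad\mathrm{vol}(B')\le e^{\eta/2}\,\mathrm{vol}(B)\le(1+\eta)\,\mathrm{vol}(B).\tag{B.3}$$

Apply Lemma 4.3 to $B'$ in this run. In both cases, $E_{\mu,Q}(30m)\supseteq F$ misses at most $2\eta n$ points of $T$. By Lemma 4.1, its volume is at most $e^{19m}\mathrm{vol}(B')\le e^{20m}\mathrm{vol}(B)$. ∎

### Proof of Theorem 4.2

Take $\eta=\gamma/4$, and return the smallest listed ellipsoid $S$ with $\hat{\mathcal D}(S)\ge\delta+\eta$. One always exists, by Theorem 4.1 applied to a ball containing the whole sample.

With probability at least $1-\beta$, true and empirical masses differ by at most $\eta$ on every set defined by one quadratic inequality. On this event, $\mathcal D(S)\ge\delta$. If a ball $B$ has $\mathcal D(B)\ge\delta+\gamma$, the ellipsoid that Theorem 4.1 provides for $B$ has empirical mass at least $\delta+\gamma-3\eta=\delta+\eta$. Hence $\mathrm{vol}(S)\le e^{20m}\mathrm{vol}(B)$, where $m=O(1/\gamma)$. ∎

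### Proof of Corollary 4.1

Take $\eta=\gamma/(8k)$ and $k'=\lceil k\ln(4/\gamma)\rceil$. Use enough samples for uniform error $\gamma/4$ over unions of at most $k'$ ellipsoids. This class includes unions of $k$ balls.

For each volume $V$ occurring in the list of Theorem 4.1, greedily choose $k'$ listed sets of volume at most $V$, each time covering as many new sample points as possible. Return the union for the smallest $V$ that reaches empirical mass $\delta+\gamma/4$. Its true mass is at least $\delta$.

Let $U$ be a union of $k$ balls with $\mathcal D(U)\ge\delta+\gamma$. Theorem 4.1 gives $k$ listed sets whose union has empirical mass at least $\delta+\gamma-\gamma/4-2k\eta=\delta+\gamma/2$. Their largest volume $V$ is at most $e^{20m}\mathrm{vol}(U)$.

For this $V$, each greedy step closes at least a $1/k$ fraction of the gap to that mass. After $k'$ steps, the gap is at most $e^{-k'/k}\le\gamma/4$, so this $V$ succeeds. The output therefore has volume at most $k'e^{20m}\mathrm{vol}(U)=\exp(O(k/\gamma))\mathrm{vol}(U)$. ∎

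### Proof of Corollary 4.2

Split the data into two halves of size $n$. On the first half, apply Theorem 4.2 with target $\delta+\gamma/2$, slack $\gamma/2$ and failure probability $\beta/2$. Write its output as $E=\{x:\phi(x)\le a\}$, where $\phi$ is the defining quadratic.

Let $\hat a$ be the $\lceil\delta(n+1)\rceil$-th smallest value of $\phi$ on the second half, and return $\{\phi\le\hat a\}$. Conditionally on the first half, the calibration scores and the next score are exchangeable. This gives coverage at least $\delta$.

In the i.i.d. case, suppose $\mathcal D(E)\ge\delta+\gamma/2$. By Hoeffding's inequality, $E$ contains at least $\lceil\delta(n+1)\rceil$ calibration points with probability at least $1-\beta/2$. Then $\hat a\le a$, so the returned set lies in $E$. ∎

## C Matching the best ball

### Proof of Lemma 5.1

We use three known facts.

1. For $\omega>0$ and $\xi\in(0,1/2)$, there is a polynomial $R$ of degree $O(\omega^{-1}\log(1/\xi))$ with $|R|\le1$ on $[-2,2]$ and $|R(s)-\operatorname{sign}(s)|\le\xi$ for $\omega\le|s|\le2$ (Gilyén et al., 2019, Lemma 25 of the arXiv version).
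2. If $\deg h\le\ell$ and $|h|\le2$ on $[-W,W]$, then $|h(s)|\le2(2|s|/W)^\ell$ for $|s|\ge W$. This follows from the extremal property of Chebyshev polynomials.
3. If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $u'$ is a fixed unit vector, then $\Pr(|\langle u,u'\rangle|\ge a)\le2e^{-da^2/2}$ (Ball, 1997).

**Tails on the shell.** Let $X$ be uniform on $\Omega$, and write $y=X-\mu$, $b=c-\mu$ and $s=\|X-c\|^2-d$. The direction of $y$ is uniform and independent of its norm. Both bounds on $\|b\|^2$ together give

$$\frac{\|y\|^2\|b\|^2}{d}\le\|b\|^2+5000m\,\frac{\|b\|^2}{d}\le7000m .$$

By Fact 3, $\Pr(|\langle y,b\rangle|\ge a)\le2e^{-a^2/(14000m)}$. Also,

$$|s|=\big|(\|y\|^2-d)+\|b\|^2-2\langle y,b\rangle\big|\le7000m+2|\langle y,b\rangle| .$$

With $C_1=224000$, it follows that

$$\Pr(|s|\ge a)\le2e^{-a^2/(C_1m)}\qquad\text{for all }a\ge14000m.\tag{C.1}$$

**The polynomial.** Let $\xi=e^{-2000m}$ and $W=\lceil C_3m^3\rceil$, where the absolute constant $C_3\ge C_1$ is chosen below. Take $R$ from Fact 1 with $\omega=\eta/(2W)$, and define

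$$h(s):=\frac{1-R((s-\eta/2)/W)}{2-\xi}.$$

Then $0\le h\le1+\xi$ on $[-W,W]$. Moreover, $h\ge1$ on $[-W,0]\supseteq[-40m,0]$, and $h\le\xi$ on $[\eta,W]$.

Since $1/\eta\le m$, the degree of $h$ is at most $\ell:=\lfloor C_2m^2W\rfloor$, for an absolute constant $C_2$ that does not depend on $C_3$. Thus $\ell=O(m^5)$. Fact 2 and the inequality $2a\le e^a$ give

$$h(s)^2\le4e^{2C_2m^2|s|}\qquad\text{for }|s|\ge W.$$

Choose $C_3=C_1(4C_2+1)$. For every integer $j\ge W$, we then have $2C_2m^2(j+1)-j^2/(C_1m)\le-j$. Splitting according to $j\le|s|<j+1$ and using (C.1),

$$\mathbb E\big[h(s)^2\mathbf 1\{|s|\ge W\}\big]\le8\sum_{j\ge W}e^{-j}\le\xi^2 .$$

**The integral.** The set $\{x:\|x-c\|^2-d\le\eta\}$ has volume at most $e^{\eta/2}v$. Split $\Omega$ into the regions $-W<s\le\eta$, $\eta<s<W$ and $|s|\ge W$. This gives

$$\int_\Omega h^2\le(1+\xi)^2e^{\eta/2}v+2\xi^2\,\mathrm{vol}(\Omega)\le\big((1+\xi)^2e^{\eta/2}+2e^{-1500m}\big)v\le(1+\eta)v,$$

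where the last step uses $\eta\le1/10$ and $m=10100/\eta$. ∎

### Proof of Theorem 5.1

**Complexity.** Every possible output is a Boolean combination, of a fixed form, of $O(M)$ polynomial inequalities of degree at most $4\ell$. A sample of size $(d+1)^{O(\gamma^{-5})}\mathrm{polylog}(2/\beta)$ therefore gives uniform error $\eta$ over these sets and over all balls, with probability at least $1-\beta/2$. Condition on this event.

Let $\Psi(x)$ be the vector of an $L^2(\Omega)$-orthonormal basis for the polynomials of degree at most $2\ell$. It can be computed from the explicit moments of a spherical shell. The feasible polynomials in (5.1) are exactly $p=\Psi^\top Z\Psi$ with $Z\succeq0$ and $\operatorname{tr}Z\le(1-3\eta)v$. The objective is concave and piecewise linear in $Z$. Thus (5.1) is a bounded semidefinite program of size $\mathrm{poly}(n,(d+1)^\ell)$, and the time bounds follow.

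**A suitable record exists.** If Step 1 returns a point, that point has mass at least $\delta$ and volume zero. Suppose it does not, and let $B$ be any ball with $\mathcal D(B)\ge\delta+\gamma$. Then $\hat{\mathcal D}(B)\ge\delta+9\eta$, so $B$ contains two distinct sample points. Take the ball $B'$ and the run from (B.3), and the record given by Lemma 4.3 for $B'$.

In case (a), the polynomial $p=0$ has value at least $\delta+7\eta$.

In case (b), let $c$ be the center of $B'$ in the coordinates of this run, and set

$$p(x)=(1-4\eta)\,h(\|x-c\|^2-d)^2 .$$

By Lemma 5.1, this is feasible, since $(1-4\eta)(1+\eta)\le1-3\eta$. All but $\eta n$ of the sample points in $B'$ have $f_p\ge1-4\eta$. Its value is therefore at least $(1-4\eta)(\delta+8\eta)\ge\delta+4\eta$.

In either case, the computed solution for this record passes the test in Step 2. Let $v_*$ be the volume, in the original coordinates, of a ball with the radius selected in that step. Because the selected radius is minimal,

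$$v_*\le\mathrm{vol}(B')\le(1+\eta)\,\mathrm{vol}(B).\tag{C.2}$$

**Coverage after rounding.** In one draw, each point $x$ belongs to $S$ with probability $f_p(x)$. Hence $\hat{\mathcal D}(S)\in[0,1]$ has mean at least $\delta+2\eta$, and so it is at least $\delta+\eta$ with probability at least $\eta$. One of the $N$ draws achieves this, except with probability $(1-\eta)^N\le\beta/4$. The returned set then has $\mathcal D(S)\ge\delta$.

**Volume after rounding.** Measure volumes in the original coordinates, and let $Y_j=\mathrm{vol}\{x\in\Omega_j:p(x)\ge\theta_j\}$. These variables are independent and lie in $[0,e^{2500m}v_*/M]$. The constraint in (5.1) gives $\sum_j\mathbb EY_j\le(1-3\eta)v_*$. By Hoeffding's inequality,

$$\Pr\Big(\sum_jY_j>(1-2\eta)v_*\Big)\le\exp\big(-2\eta^2Me^{-5000m}\big)\le\frac{\beta}{4N}.$$

Lemma 4.1 gives $\mathrm{vol}(F)\le e^{-m}v_*\le\eta v_*$. Thus, except with probability $\beta/4$, all $N$ draws satisfy

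$$\mathrm{vol}(S)\le(1-\eta)v_*\le\mathrm{vol}(B),$$

where the second inequality is (C.2). The events above do not depend on $B$, so we may take the infimum over $B$. The total failure probability is at most $\beta$. ∎

## D The lower bound

### Proof of Theorem 6.1

**A moment-matching density.** Let $\varphi$ be the standard normal density, and let $a\ge1$. The map sending a polynomial $p$ of degree at most $t$ to $(\int_{-1}^1p(z)z^j\,dz)_{j=0}^t$ is a linear isomorphism. Hence there is such a $p$ with

$$\int_{-1}^1p(z)z^j\,dz=\frac{8\gamma}{a}\int_a^{2a}z^j\,dz\quad(0\le j\le t),\qquad\sup_{[-1,1]}|p|\le C_t\gamma a^t,$$

where $C_t$ depends only on $t$. Set $a=(\varphi(1)/(C_t\gamma))^{1/t}$. Choose $\gamma_t$ small enough that $a\ge1$ and $e^{-a^2/64}\le\gamma/2$ for all $\gamma\le\gamma_t$. Define $c_t$ by $c_t\gamma^{-2/t}=a^2/64$. Then

$$\nu:=\varphi+\frac{8\gamma}{a}\mathbf 1_{[a,2a]}-p\,\mathbf 1_{[-1,1]}$$

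is a probability density that puts mass at least $8\gamma$ on $[a,\infty)$. The function $f:=\nu/\varphi-1$ is bounded, and it is orthogonal in $L^2(\varphi)$ to all polynomials of degree at most $t$.

**The hard distributions.** For a unit vector $u$, let $Z$ have density $\nu$ along $u$ and an independent standard normal component $Z_\perp$ in $u^\perp$. Let $U$ be independent and uniform on $[0,1]$. Define $\mathcal D_u$ as the law of $X=U^{1/d}Z/\|Z\|$. If $Z$ is instead standard normal, the resulting law $\mathcal D_0$ is uniform on the unit ball $B_0$.

Assume $2d\ge a^2$. The events $\langle Z,u\rangle\ge a$, $\|Z_\perp\|^2\le2d$ and $U\ge1/2$ are independent, with probabilities at least $8\gamma$, $1/2$ and $1/2$. On their intersection,

$$\langle X,u\rangle\ge\frac{a}{2\sqrt{a^2+2d}}\ge b:=\frac{a}{4\sqrt d},\qquad\text{so}\qquad\|X-bu\|^2\le1-b^2 .$$

Under $\mathcal D_u$, it follows that $\mathrm{OPT}(2\gamma)\le e^{-a^2/32}\mathrm{vol}(B_0)$. A successful output $S$ therefore satisfies

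$$\mathcal D_u(S)\ge\gamma,\qquad\mathcal D_0(S)\le\frac{\mathrm{vol}(S)}{\mathrm{vol}(B_0)}\le e^{-a^2/64}\le\frac\gamma2 .\tag{D.1}$$

**A fixed query reveals little.** Work in $L^2$ of the standard Gaussian measure on $\mathbb R^d$, and set $f_u(z)=f(\langle z,u\rangle)$. Let $\hat f_j$ be the coefficients of $f$ in the orthonormal Hermite basis. Then

$$|\langle f_u,f_{u'}\rangle|=\Big|\sum_{j>t}\hat f_j^{\,2}\langle u,u'\rangle^j\Big|\le\|f\|^2\,|\langle u,u'\rangle|^{t+1}.$$

For a query $\psi$, let $\bar\psi(z)=\mathbb E_U\,\psi(U^{1/d}z/\|z\|)$. We have $\|\bar\psi\|\le1$ and $\mathbb E_{\mathcal D_u}\psi-\mathbb E_{\mathcal D_0}\psi=\langle\bar\psi,f_u\rangle$.

Take $u,u'$ independent and uniform on the sphere. The operator norm of $\mathbb E_u[f_u\otimes f_u]$ is at most its Hilbert–Schmidt norm, and $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!\,d^{-j}$. Therefore

$$\mathbb E_u\big(\mathbb E_{\mathcal D_u}\psi-\mathbb E_{\mathcal D_0}\psi\big)^2\le\big(\mathbb E_{u,u'}\langle f_u,f_{u'}\rangle^2\big)^{1/2}\le\sigma^2,\tag{D.2}$$

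where $\sigma^2:=\|f\|^2\sqrt{(2t+1)!!}\;d^{-(t+1)/2}$.

**Conclusion.** Draw $u$ uniformly. Let the oracle for $\mathcal D_u$ answer $\mathbb E_{\mathcal D_0}\psi$ whenever this is within tolerance, and answer truthfully otherwise.

Fix the algorithm's random seed, and consider its execution when every answer is $\mathbb E_{\mathcal D_0}\psi$. The queries and the output $S$ of this execution do not depend on $u$. By (D.2) and Markov's inequality, the actual execution differs from it with probability at most $q\sigma^2/\tau^2$. By (D.2) applied to $\mathbf 1_S$, this fixed output satisfies (D.1) with probability at most $4\sigma^2/\gamma^2$. Averaging over the seed gives

$$\frac23\le\frac{q\sigma^2}{\tau^2}+\frac{4\sigma^2}{\gamma^2}.$$

For sufficiently large $d$, the last term is at most $1/6$. Hence $q/\tau^2\ge1/(2\sigma^2)=\Omega_{t,\gamma}(d^{(t+1)/2})$. ∎
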